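# A Square-Root Threshold for Label Availability in Pairwise Collective Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether collective inference improves on a classifier that propagates nothing depends on how many test labels are observed. We locate a computational form of this crossover. Consider pairwise Markov networks on arbitrary $n$-node graphs, with a fixed number of classes and bounded total potential at each node. Let $\omega\le1$ bound the sum of squared edge strengths at a node, and reveal each label independently with probability $p$. If the model is correct, a rule that reads only labeled neighbors has Brier score within $O(\omega/p)$ of the Bayes optimum. For $p\ge\sqrt\omega$, we show that mean-field inference, tied to this rule by a quartic penalty, multiplies the bound by $\sqrt{\omega\log(e/\omega)}/p$. No Dobrushin or spectral condition is needed. Conversely, if $\omega=n^{-\alpha}$ with $0<\alpha<1$ and $p$ is polynomially smaller than $\sqrt\omega$, then no polynomial-time algorithm can guarantee a polynomial improvement on $\min(1,\omega/p)$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For degree $\Delta$ and edge strengths of order $1/\Delta$, the threshold is about $\sqrt\Delta$ labeled neighbors. The upper bound extends to misspecified models, with additional terms given by the excess likelihood and pseudolikelihood risks.

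## 1. INTRODUCTION

Collective classification predicts the unknown labels of a network jointly, so that information from observed labels can travel through unlabeled nodes. Errors travel along the same paths. Xiang and Neville [19] observed that strongly propagating models win when labels are plentiful, while weakly propagating models can win when labels are scarce. They bounded propagation error by a coefficient of Dobrushin type [6], the sum of a node's dependencies on its unlabeled neighbors, and used it to switch between two predictors.

That analysis guarantees decay when the coefficient is below one. If a model exceeds this limit by a fixed margin and spreads its dependencies over many neighbors, random labeling must cover a constant fraction of the network before the guarantee applies. This leaves open how many labels an efficient procedure really needs in order to profit from propagation.

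We answer this question, at the level of worst-case polynomial rates, for pairwise models with a fixed number of classes and bounded total potential per node. The bound may be any constant, and the graph and the signs of the interactions are arbitrary. The relevant quantity is the sum $\omega$ of *squared* edge strengths at a node, and the critical labeled proportion is $\sqrt\omega$.

Above this proportion we give an algorithm that combines a high propagation and a low propagation predictor in a single objective. Every approximate stationary point of the objective satisfies our bound, and one is found in a number of passes that depends on $\omega$ but not otherwise on the network size. For a correct model the bound is $O(\omega^{3/2}\sqrt{\log(e/\omega)}/p^2)$, compared with $O(\omega/p)$ without propagation.

Polynomially below this proportion, and for polynomially small $\omega$, we show that the rule without propagation already has the best exponent attainable in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. This holds with two classes and a model that is known and exactly correct. We determine where polynomial improvement becomes possible. We do not claim that our rate above the threshold is optimal.

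## 2. BACKGROUND

### 2.1 Pairwise Models with Random Labels

Let $V$ be a set of $n$ nodes. Encode each label $y_i$ as a standard basis vector of $\mathbb R^K$. With the attributes absorbed into the node potentials, the model is

$$P(y)=Z^{-1}e^{f(y)},\qquad f(y)=\langle b,y\rangle+\tfrac12\langle y,Ay\rangle,$$

where $A$ is symmetric, with $K\times K$ blocks $A_{ij}$ and $A_{ii}=0$. Write $|\cdot|$ for the Euclidean norm and $a_{ij}=\|A_{ij}\|_F$. We assume that for every $i$,

$$|b_i|+\sum_j a_{ij}\le B,\qquad \sum_j a_{ij}^2\le\omega\le1. \tag{1}$$

For example, maximum degree $\Delta$ and $a_{ij}=O(1/\Delta)$ give $\omega=O(1/\Delta)$. Throughout, $c$, $C$ and implied constants depend only on $B$ and $K$. By (1), $\|A\|\le B$, and $A$ has norm at most $C$ on $\ell_4$ and $\ell_\infty$.

The model's conditional probability distributions (CPDs) are $q_i(y)=\operatorname{softmax}(b_i+(Ay)_i)$. Softmax is 1-Lipschitz, and all entries of $q_i$ are at least $\delta=e^{-2B}/K$.

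The true labels $Y$ follow a distribution $\pi$, which may differ from $P$. The labeled set $L$ contains each node with probability $p$, independently of the other nodes and of $Y$. Let $U=V\setminus L$, and let $\mathcal O=(L,Y_L)$ be the observations. The Bayes prediction is $m_i^*=\mathbb E[Y_i\mid\mathcal O]$. We evaluate a predictor $\hat m$ by

$$\operatorname{Exc}(\hat m)=\frac1n\,\mathbb E\sum_{i\in U}|\hat m_i-m_i^*|^2 .$$

This is the amount by which its Brier score exceeds that of exact inference under $\pi$.

### 2.2 Two Measures of Fit

Let $\pi_i=\mathbb E[Y_i\mid Y_{-i}]$ and $q=q(Y)$. The population objectives of maximum likelihood and maximum pseudolikelihood estimation are, up to additive constants,

$$\varepsilon_{\rm ML}=\frac1n\mathrm{KL}(\pi\|P),\qquad \varepsilon_{\rm PL}=\frac1n\sum_i\mathbb E\,\mathrm{KL}(\pi_i\|q_i).$$

Both vanish when the model is *correct*, meaning $\pi=P$. Put $m=\mathbb E[q\mid\mathcal O]$. For $i\in U$ we have $m_i^*=\mathbb E[\pi_i\mid\mathcal O]$, so the inequalities of Jensen and Pinsker give

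$$\mathbb E\sum_{i\in U}|m_i^*-m_i|^2\le\mathbb E\sum_i|\pi_i-q_i|^2\le2n\varepsilon_{\rm PL}. \tag{2}$$

## 3. A COMPARISON OF THE TWO LABEL REGIMES

### 3.1 What can be done without propagation?

Our baseline reweights the labeled neighbors and omits unusually strong edges:

$$\tilde m_i=\operatorname{softmax}\Big(b_i+\frac1p\sum_{j\in L:\ a_{ij}\le\sqrt{\omega p}}A_{ij}Y_j\Big). \tag{3}$$

PROPOSITION 1. *Under (1), for every $\pi$ and every node $i$,*

$$\mathbb E|\tilde m_i-m_i|^4+\mathbb E|q_i-m_i|^4\le C\omega^2/p^2. \tag{4}$$

*Consequently $\operatorname{Exc}(\tilde m)\le C(\min(1,\omega/p)+\varepsilon_{\rm PL})$.*

PROOF. Fix $Y$, and compare the argument in (3) with $b_i+(AY)_i$. The omitted terms have total norm at most $\omega/\sqrt{\omega p}=\sqrt{\omega/p}$. The remaining error is a sum of independent centered vectors $X_j=(1_{j\in L}/p-1)A_{ij}Y_j$. They satisfy $\mathbb E|X_j|^2\le a_{ij}^2/p$ and $\mathbb E|X_j|^4\le a_{ij}^4/p^3\le a_{ij}^2\omega/p^2$. Hence

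$$\mathbb E\Big|\sum_jX_j\Big|^4\le3\Big(\sum_j\mathbb E|X_j|^2\Big)^2+\sum_j\mathbb E|X_j|^4\le4\omega^2/p^2 .$$

Thus $\mathbb E|\tilde m_i-q_i|^4\le C\omega^2/p^2$. Since $\tilde m_i-m_i=\mathbb E[\tilde m_i-q_i\mid\mathcal O]$, Jensen's inequality and the triangle inequality give (4). The last claim follows from (2) and $\operatorname{Exc}(\tilde m)\le2$. □

### 3.2 When can an efficient algorithm do better?

THEOREM 1.

*(a) Fix $B$ and $K$. For every correct model satisfying (1) and every $p\ge\sqrt\omega$, Algorithm 1 with a suitable penalty weight uses $O(\omega^{-6})$ passes over the network and attains*

$$\operatorname{Exc}(\hat m)\le C\,\frac\omega p\cdot\frac{\sqrt{\omega\log(e/\omega)}}{p}.$$

*(b) Fix $0<\alpha<1$, $\beta>\alpha/2$ and $\eta>0$, and let $\omega=n^{-\alpha}$ and $p=n^{-\beta}$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no randomized polynomial-time algorithm attains*

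$$\operatorname{Exc}(\hat m)\le n^{-\eta}\min(1,\omega/p)$$

*for all large $n$ and all correct models satisfying (1) with $K=2$ and $B=3$. This remains true for models of maximum degree at most $30/\omega$ with all $a_{ij}\le\omega$.*

When $\beta<\alpha/2$, part (a) achieves the guarantee in (b) for every $\eta<\alpha/2-\beta$. The two parts therefore meet at $p=\sqrt\omega$. They are proved in Sections 5 and 6.

### 3.3 Why the square root?

The following explanation is informal. The labels determine each CPD up to an error $r=\sqrt{\omega/p}$. Clamping them also adds curvature of order $p$ to the mean-field objective. Within distance $r$, a cubic term can change the curvature by $r$, and a quartic term can change it by $r^2$. A direct perturbation argument would therefore need $r\ll p$, that is, $p\gg\omega^{1/3}$.

However, the CPDs of a typical sample nearly maximize the objective *globally*. At such a point the cubic term is controlled by the quadratic and quartic terms, since otherwise a long step would increase the objective substantially. This leaves only the requirement $r^2\ll p$, or $p\gg\sqrt\omega$. When that fails, a quartic double well can hide a bit from the labels, and coupled wells can hide the answer to an NP-hard problem.

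## 4. ERROR ANALYSIS OF THE MEAN-FIELD OBJECTIVE

For a collection $x=(x_i)_{i\in V}$ of probability vectors, define

$$F(x)=f(x)-\sum_{i,k}x_{ik}\log x_{ik},\qquad S(x)=\max F-F(x).$$

Let $\mathcal X$ be the set of such collections with all entries at least $\delta$. A vector is *tangent* if each of its blocks sums to zero, and $\Pi$ denotes orthogonal projection onto tangent vectors. We write $v^W$ for $v$ with the blocks outside $W$ set to zero. For $x\in\mathcal X$, let

$$H_x(v,w)=\sum_{i,k}\frac{v_{ik}w_{ik}}{x_{ik}}-\langle v,Aw\rangle,\qquad T_x(u,v,w)=\sum_{i,k}\frac{u_{ik}v_{ik}w_{ik}}{x_{ik}^2},\qquad Q(v)=\sum_{i,k}v_{ik}^4 .$$

The second and third derivatives of $F$ are $-H_x$ and $T_x$. We abbreviate $H_x(v)=H_x(v,v)$ and $T_x(v)=T_x(v,v,v)$.

### 4.1 Near-optimality of the CPDs

Let $\rho=Y-q$ be the vector of residuals.

LEMMA 1. *Let $v=v(Y,L)$, and suppose that for each $i$, changing $Y_i$ alone changes $v_i$ by $O(\omega)$. Then*

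$$|\mathbb E\langle\rho,v\rangle|\le Cn\omega+(2n\varepsilon_{\rm PL}\,\mathbb E|v|^2)^{1/2}.$$

PROOF. Write $\rho_i=(Y_i-\pi_i)+(\pi_i-q_i)$. The first part is centered given $(L,Y_{-i})$. In its inner product with $v_i$ we may therefore replace $v_i$ by $v_i-\mathbb E[v_i\mid L,Y_{-i}]=O(\omega)$. For the second part, use Cauchy–Schwarz and (2). □

LEMMA 2. $\mathbb ES(q)\le Cn(\omega\log(e/\omega)+\varepsilon_{\rm ML}+\varepsilon_{\rm PL})$.

PROOF. Write $\operatorname{Ent}$ for Shannon entropy. The Gibbs variational principle, applied to product distributions, gives

$$\max F\le\log Z=\mathbb Ef(Y)+\operatorname{Ent}(Y)+n\varepsilon_{\rm ML}.$$

Let $\Lambda_i=-\mathbb E\log\langle q_i,Y_i\rangle\ge0$. Expand $f$ around $Y$ and use the identity $\langle b_i+(AY)_i,q_i-Y_i\rangle+\operatorname{Ent}(q_i)=-\log\langle q_i,Y_i\rangle$. This gives $\mathbb EF(q)=\mathbb Ef(Y)+\sum_i\Lambda_i+\frac12\mathbb E\langle\rho,A\rho\rangle$. Therefore

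$$\mathbb ES(q)\le n\varepsilon_{\rm ML}+\Big(\operatorname{Ent}(Y)-\sum_i\Lambda_i\Big)-\tfrac12\mathbb E\langle\rho,A\rho\rangle. \tag{5}$$

Order the nodes by independent uniform times. The chain rule gives

$$\operatorname{Ent}(Y)=\sum_i\int_0^1\operatorname{Ent}(Y_i\mid L_t,Y_{L_t})\,dt,$$

where $L_t$ contains each node other than $i$ with probability $t$. For $t<\omega$, bound the integrand by $\log K$. For $t\ge\omega$, bound it by the expected log loss of $\operatorname{softmax}(b_i+t^{-1}\sum_{j\in L_t}A_{ij}Y_j)$. Given $Y$, this argument has mean $b_i+(AY)_i$ and mean squared deviation at most $\omega/t$. The log loss has Hessian at most $I$ in that argument, so the integrand is at most $\Lambda_i+\omega/(2t)$. The middle term of (5) is thus at most $Cn\omega\log(e/\omega)$.

For the last term, changing $Y_i$ changes $\rho_i$ by at most $2$ and every other $\rho_j$ by at most $2a_{ij}$. So it changes $(A\rho)_i$ by at most $2\omega$, and the whole vector $A\rho$ by at most $2(1+B)\sqrt\omega$. By Cauchy–Schwarz it changes $(A^2\rho)_i$ by $O(\omega)$. Lemma 1 with $v=A^2\rho$ gives

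$$\mathbb E|A\rho|^2\le Cn\omega+C(n\varepsilon_{\rm PL}\,\mathbb E|A\rho|^2)^{1/2},$$

so $\mathbb E|A\rho|^2\le Cn(\omega+\varepsilon_{\rm PL})$. Lemma 1 with $v=A\rho$ now gives $|\mathbb E\langle\rho,A\rho\rangle|\le Cn(\omega+\varepsilon_{\rm PL})$. □

### 4.2 Upper bound on the cubic term

LEMMA 3. *For every $x\in\mathcal X$, tangent $v$ and $\lambda\ge1$,*

$$H_x(v)\ge-S(x)/\lambda-C\lambda Q(v), \tag{6}$$

$$|T_x(v)|\le3H_x(v)/\lambda+3S(x)/\lambda+C\lambda Q(v). \tag{7}$$

PROOF. We first show that

$$|T_x(v)|\le3H_x(v)+3S(x)+CQ(v). \tag{8}$$

If $\|v\|_\infty\le\delta/4$, then $x+2v$ and $x-v$ consist of probability vectors with entries at least $\delta/2$. Taylor's theorem gives

$$3S(x)\ge F(x+2v)+2F(x-v)-3F(x)=-3H_x(v)+T_x(v)+O(Q(v)).$$

Using both $v$ and $-v$ proves (8) in this case.

In general, write $v=v'+v''$, where $v''$ consists of the blocks containing an entry larger than $\delta/4$ in absolute value. Then $\sum_{i,k}|v''_{ik}|^j\le CQ(v)$ for $j=1,2,3$, and $\|Av'\|_\infty\le C$. Replacing $v'$ by $v$ therefore changes both $T_x$ and $H_x$ by $O(Q(v))$, which proves (8).

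Applying (8) to $\sqrt\lambda\,v$ gives (6), and applying it to $\lambda v$ gives (7). □

### 4.3 Lower bound on the curvature

The next lemma shows that random labels create curvature of order $p$. It holds for all directions simultaneously, so the direction may depend on the labels.

We use the contraction inequality in the following form [15, Lemma 5]. If $\varsigma_i$ are independent uniform signs, $\psi$ is $M$-Lipschitz, and $g_i,R$ are real functions on a common set, then

$$\mathbb E\sup_v\Big[\sum_i\varsigma_i\psi(g_i(v))-R(v)\Big]\le\mathbb E\sup_v\Big[M\sum_i\varsigma_ig_i(v)-R(v)\Big].$$

LEMMA 4. *For each $\lambda\ge1$ there is a random variable $\Gamma=\Gamma(L)\ge0$ with $\mathbb E\Gamma\le Cn\omega/\lambda$ such that, for all $x\in\mathcal X$ and all tangent $z$ vanishing on $L$,*

$$H_x(z)\ge cp|z|^2-C\big(S(x)/\lambda+\lambda Q(z)+\Gamma\big).$$

PROOF. Let $w=\Pi Az$, so that $Q(w)\le CQ(z)$. Since $z$ and $w^L$ have disjoint supports,

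$$H_x(z+tw^L)=H_x(z)-2t|w^L|^2+t^2H_x(w^L).$$

For $t=(B+1/\delta)^{-1}$, this is at most $H_x(z)-t|w^L|^2$. Apply (6) to $z+tw^L$. For a sufficiently large constant $C_1$ we obtain

$$t|w^L|^2\le H^+,\qquad\text{where } H^+=H_x(z)+S(x)/\lambda+C_1\lambda Q(z). \tag{9}$$

Next let $\psi(s)=\min(s^2,1/\lambda)$, which is $2\lambda^{-1/2}$-Lipschitz. Define $\Gamma=\sum_{k=1}^K\Gamma_k$, where

$$\Gamma_k=\sup_v\Big[\sum_i(p-1_{i\in L})\,\psi((\Pi Av)_{ik})-\frac p{2K}|v|^2\Big]\ge0 .$$

Symmetrization followed by contraction gives

$$\mathbb E\Gamma_k\le\mathbb E\sup_v\Big[\frac4{\sqrt\lambda}\sum_{i\in L}\varsigma_i(\Pi Av)_{ik}-\frac p{2K}|v|^2\Big]\le\frac K{2p}\cdot\frac{16}\lambda\cdot pn\omega .$$

The last step maximizes the quadratic and uses that each row of $\Pi A$ has squared norm at most $\omega$. Since $\psi(s)\le s^2\le\psi(s)+\lambda s^4$,

$$p|w|^2\le|w^L|^2+\tfrac p2|z|^2+\Gamma+\lambda Q(w). \tag{10}$$

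Finally, $H^+\ge H_x(z)\ge|z|^2-|z||w|\ge\frac12(|z|^2-|w|^2)$. As $H^+\ge0$, this gives $p|z|^2\le2H^++p|w|^2$. Substituting (10) and (9) yields $p|z|^2\le C(H^++\Gamma+\lambda Q(z))$, as required. □

## 5. ALGORITHM

The algorithm performs mean-field inference with the observed labels clamped, and penalizes departures from the baseline (3). Let $\mathcal X_U$ be the restriction of $\mathcal X$ to the unlabeled nodes. For $x\in\mathcal X_U$, the objective is

$$\Phi(x)=F(x,Y_L)-\frac\gamma4\,Q(x-\tilde m_U).$$

The fourth power leaves small corrections almost free and resists large ones. The objective need not be concave, and we only look for an approximate stationary point.

> **Algorithm 1** Anchored mean-field inference
>
> **Input:** The model $(A,b)$, the observations $(L,Y_L)$, and $B,\omega,p$ and $\gamma\ge1$.
> **Output:** Class probabilities $\hat m_i$ for $i\in U$.
>
> Compute $\tilde m$ by (3), and initialize each $x_i$ to the uniform distribution.
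> Set $M=B+1/\delta+3\gamma$.
> **repeat**
>  a) Find $x'\in\mathcal X_U$ maximizing $\langle\nabla\Phi(x),x'\rangle$.
>  b) If $\langle\nabla\Phi(x),x'-x\rangle\le\omega^2n$, return $\hat m=x$.
>  c) Set $x\leftarrow x+\frac{\omega^2}{2M}(x'-x)$.

Step a) separates over nodes: give mass $\delta$ to every class and the remainder to the class with the largest gradient entry. Each iteration is therefore one pass over the network.

On $\mathcal X_U$, the Hessian of $\Phi$ has norm at most $M$, and the squared diameter is at most $2n$. So each update increases $\Phi$ by at least $\omega^4n/(4M)$. The range of $\Phi$ is $O(\gamma n)$, and the algorithm stops after $O(\gamma^2\omega^{-4})$ passes. Its output satisfies

$$\langle\nabla\Phi(\hat m),x-\hat m\rangle\le\omega^2n\qquad\text{for all }x\in\mathcal X_U. \tag{11}$$

THEOREM 2. *There are $\gamma_0$ and $C$, depending only on $B$ and $K$, with the following property. Assume (1), let $\pi$ be arbitrary, and let $0<p\le1$ and $\gamma\ge\gamma_0$. Every predictor $\hat m\in\mathcal X_U$ that is computed from the observations and satisfies (11) has*

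$$\operatorname{Exc}(\hat m)\le C\left(\frac{\gamma\omega^2}{p^3}+\frac{\omega\log(e/\omega)+\varepsilon_{\rm ML}}{\gamma p}+\frac{\varepsilon_{\rm PL}}{p^2}\right).$$

PROOF. Let $u=(q-m)^U$ and $z=\hat m-m_U$, extending $z$ by zero on $L$. Both vectors are tangent, $z$ is determined by $\mathcal O$, and $\mathbb E[u\mid\mathcal O]=0$. By (4),

$$\mathbb EQ(u)+\mathbb EQ(m-\tilde m)\le Cn\omega^2/p^2,\qquad\mathbb E|u|^2\le Cn\omega/p. \tag{12}$$

Put $Q_*=Q(u)+Q(z)$. Let $T_*$ be the largest absolute value of $T_q$ on triples from $\{u,z\}$. On such triples, $T_m=T_q+O(Q_*)$. Also $1/m_{ik}=1/q_{ik}+u_{ik}/q_{ik}^2+O(u_{ik}^2)$ for $i\in U$, so

$$H_m(v)=H_q(v)+O(T_*+Q_*)\qquad\text{for }v\in\{u,z\}. \tag{13}$$

Let $g(x)=\nabla_xF(x,Y_L)$. For $v,w\in\{u,z\}$, Taylor's theorem gives

$$\langle g(m_U+v)-g(m_U),w\rangle=-H_m(v,w)+\tfrac12T_m(v,v,w)+O(Q_*). \tag{14}$$

Moreover, $\log q_i$ and $b_i+(AY)_i$ differ by a multiple of the all-ones vector. Hence

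$$\langle g(q_U),w\rangle=-\langle\rho^U,Aw\rangle. \tag{15}$$

*Step 1: the fluctuation $u$.* Take $v=w=u$ in (14). The term $\langle g(m_U),u\rangle$ has mean zero. Lemma 1 applies to the vector $(Au)^U$, because changing an unobserved $Y_i$ leaves $m$ fixed and changes $(Au)_i$ by at most $2\omega$. With (12), it gives $|\mathbb E\langle\rho^U,Au\rangle|\le Cn(\omega+\varepsilon_{\rm PL}/p)$. By (13) and (15),

$$\mathbb EH_q(u)\le C\big(\mathbb ET_*+\mathbb EQ_*+n\omega+n\varepsilon_{\rm PL}/p\big). \tag{16}$$

*Step 2: the error $z$.* Take $w=z$ in (14), once with $v=z$ and once with $v=u$, and subtract. The term $H_m(u,z)$ has mean zero, so

$$\mathbb EH_q(z)+\mathbb E\langle g(\hat m),z\rangle\le\mathbb E\langle g(q_U),z\rangle+C\,\mathbb E(T_*+Q_*).$$

Since $\mathbb E[\rho^U\mid\mathcal O]=(m^*-m)^U$, equations (2) and (15) bound the first term on the right by $CD$, where $D=(n\varepsilon_{\rm PL}\,\mathbb E|z|^2)^{1/2}$.

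Now use (11) with $x=m_U$, together with the scalar inequality $(s+t)^3s\ge s^4/2-Ct^4$. This gives

$$\langle g(\hat m),z\rangle\ge\tfrac\gamma2Q(z)-C\gamma Q(m-\tilde m)-\omega^2n .$$

Therefore

$$\mathbb EH_q(z)+\tfrac\gamma2\mathbb EQ(z)\le C\big(\mathbb ET_*+\mathbb EQ_*+\gamma n\omega^2/p^2+D\big). \tag{17}$$

*Step 3: the cubic terms.* By polarization,

$$T_*\le|T_q(u)|+|T_q(z)|+|T_q(z+u)|+|T_q(z-u)|.$$

Let $1\le\lambda\le\gamma$. Applying (7) to these four vectors and using the parallelogram identity for $H_q$, we get

$$T_*\le\frac9\lambda\big(H_q(u)+H_q(z)\big)+\frac{12}\lambda S(q)+C\lambda Q_* .$$

Take expectations and insert (16) and (17). Once $\lambda$ is at least a constant $\lambda_0\ge1$, the resulting term $(C/\lambda)\mathbb ET_*$ can be absorbed on the left. By (12),

$$\mathbb ET_*\le C(\lambda\,\mathbb EQ(z)+R),\qquad R=\frac{\gamma n\omega^2}{p^2}+\frac{n\omega+\mathbb ES(q)}\lambda+\frac{n\varepsilon_{\rm PL}}p+D .$$

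*Step 4: conclusion.* Insert this bound into (17), and apply Lemma 4 with $x=q$:

$$cp\,\mathbb E|z|^2+\tfrac\gamma2\mathbb EQ(z)\le C_2(\lambda\,\mathbb EQ(z)+R).$$

Here $C_2\ge1$ does not depend on $\lambda$ or $\gamma$. Set $\gamma_0=2C_2\lambda_0$ and $\lambda=\gamma/(2C_2)$. The quartic terms cancel, leaving $p\,\mathbb E|z|^2\le CR$. Young's inequality absorbs the contribution of $D$ at the cost of $Cn\varepsilon_{\rm PL}/p$. Lemma 2 and (2) complete the proof. □

PROOF OF THEOREM 1(a). Take $\gamma=\gamma_0\,p\sqrt{\log(e/\omega)/\omega}$. Then $\gamma_0\le\gamma\le C/\omega$, and Theorem 2 gives the stated bound. □

The same rate holds whenever $\varepsilon_{\rm ML}=O(\omega\log(e/\omega))$ and $\varepsilon_{\rm PL}=O(\omega^{3/2})$. For example, suppose $\pi$ is a pairwise model with parameters $(A',b')$, and $|b_i-b_i'|+\sum_j\|A_{ij}-A'_{ij}\|_F\le\xi$ for all $i$. Then $\varepsilon_{\rm ML}\le2\xi$ and $\varepsilon_{\rm PL}\le\xi^2/2$, so an estimation error $\xi\le\omega$ does not affect the rate.

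## 6. HARDNESS WITH FEW LABELS

We reduce from the following NP-complete problem [10]: given a graph of maximum degree three on $\ell$ vertices and an integer $1\le k\le\ell$, decide whether the graph has an independent set of size $k$.

THEOREM 3. *Let $d=d(n)\ge\log n$ be even, and suppose that*

$$d^2/n\le\omega\le d^{-40},\qquad p\le d^{-20}\sqrt\omega .$$

*Suppose a randomized polynomial-time algorithm attains $\operatorname{Exc}\le d^{-20}\min(1,\omega/p)$, for all large $n$, on all correct models satisfying (1) with $K=2$, $B=3$, maximum degree at most $30/\omega$ and all $a_{ij}\le\omega$. Then the independent set problem with $\ell=d/2$ has circuits of size polynomial in $n$.*

PROOF. We encode the answer in the sign of a weak class imbalance that the observed labels cannot detect.

*Step 1: a quadratic objective.* Given an instance with edge set $E$, introduce $d$ variables $x_v,t_v\in\{0,1\}$, for $1\le v\le\ell$, and let

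$$\Psi=2\sum_vx_v-4\sum_{vw\in E}x_vx_w-4\sum_vx_v(1-t_v)+(2k-1)(1-t_1)-5\ell\sum_{v<\ell}1_{t_v\ne t_{v+1}} .$$

If $t$ is not constant, then $\Psi<0$. If $t\equiv1$, the maximum is twice the independence number. If $t\equiv0$, it is $2k-1$. So every maximizer has $t_1=1$ on a yes-instance and $t_1=0$ on a no-instance.

Recode $0,1$ as $-1,1$, and regard $\Psi$ as a multilinear quadratic polynomial on $\mathbb R^d$. It is integer-valued on $\{\pm1\}^d$, with maximum $\Psi^*$ there. Each variable interacts with at most four others, and the absolute values of the coefficients sum to at most $W=5d^2$.

*Step 2: the model.* Let $N=\lceil5/\omega\rceil$ and $\mu=1/(216W^2)$. Choose a power of two $\theta$ with $\theta^2$ within a factor four of $d^{-10}\min(1,\omega/p)$. The assumptions give, for large $n$,

$$N\theta^4\ge cd^{20},\qquad pNd\theta^2=O(d^{-9}),\qquad d\theta^2=o(\mu),\qquad pd=o(1),\qquad Nd\le n. \tag{18}$$

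Create $d$ blocks of $N$ nodes with labels $s_i\in\{\pm1\}$, and let $\bar s\in[-1,1]^d$ be the vector of block means. Define

$$P(s)\propto\exp\Big(\frac N2\Big(1+\frac{\theta^2}3\Big)|\bar s|^2+N\mu\theta^4\,\Psi(\bar s/\theta)\Big).$$

This is a pairwise model with rational parameters of polynomial bit length. The coefficient of $s_is_j$ is $(1+\theta^2/3)/N$ within a block, and at most $\theta^2/N$ in absolute value between interacting blocks. The linear coefficients are at most $\theta^3$ in absolute value.

A term $Js_is_j$ corresponds to $a_{ij}=2|J|$. So the two sums in (1) are $2+o(1)$ and $(4+o(1))/N$, the degree is below $5N\le30/\omega$, and $a_{ij}\le\omega$. The model belongs to the required class.

*Step 3: the block means encode a maximizer.* Write $z=\bar s/\theta$, let $\sigma\in\{\pm1\}^d$ be its sign vector, and put $r=|z-\sigma|$. Call $z$ *good* if $\sigma$ maximizes $\Psi$ and $r\le1/2$, and *bad* otherwise.

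The number of configurations of one block with mean $y$ lies between $(N+1)^{-1}2^Ne^{-NI(y)}$ and $2^Ne^{-NI(y)}$, where

$$I(y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)},\qquad0\le I(y)-\frac{y^2}2-\frac{y^4}{12}\le y^6 .$$

Set $G(z)=\mu\Psi(z)-\frac1{12}\sum_j(z_j^2-1)^2$. Up to a common factor, the probability of an attainable $z$ therefore lies between

$$(N+1)^{-d}\exp\Big(N\theta^4\Big[G(z)-\theta^2\sum_jz_j^6\Big]\Big)\qquad\text{and}\qquad\exp(N\theta^4G(z)).$$

We have $\sum_j(z_j^2-1)^2\ge r^2$ and

$$|\Psi(z)-\Psi(\sigma)|\le W(2r+r^2)\le\tfrac18+9W^2r^2 .$$

Hence $G(z)\le\mu(\Psi(\sigma)+1/8)-r^2/24$. For bad $z$, this is at most $\mu(\Psi^*-7/8)$.

On the other hand, some attainable $z$ is within $1/(N\theta)\le\theta$ of a maximizer in each coordinate. At this point,

$$G(z)-\theta^2\sum_jz_j^6\ge\mu(\Psi^*-1/8)-Cd\theta^2\ge\mu(\Psi^*-3/8).$$

There are $(N+1)^d$ attainable points. Using (18) and $N\le n\le e^d$, we conclude that

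$$P(z\text{ is bad})\le(N+1)^{2d}e^{-N\theta^4\mu/2}=o(\theta). \tag{19}$$

Let $\bar s_*$ be the mean of the block for $t_1$, and let $\chi=\pm1$ be the answer to the instance. For good $z$ we have $\chi\bar s_*\ge\theta/2$. By (19) and Markov's inequality,

$$\chi\,\mathbb E[\bar s_*\mid\mathcal O]\ge\theta/4\qquad\text{with probability }1-o(1). \tag{20}$$

*Step 4: the observed labels look like fair coins.* With probability at least $1-2pd$, no block has more than $N/2$ observed labels. Condition on such a set $L$ and on a good $z$. The blocks are then independent and uniformly arranged.

Reveal the observed labels of a block with mean $y$ one at a time. After $j\le N/2$ labels, the conditional mean of the next label is the mean of the remaining ones. Its expected square is

$$y^2+\frac{(1-y^2)j}{(N-j)(N-1)}\le C\theta^2 .$$

A sign with mean $y'$ has divergence $I(y')\le y'^2$ from a fair coin. By the chain rule, the observed labels have divergence at most $C\theta^2|L|$ from independent fair coins. Pinsker's inequality, (18) and (19) show that replacing them by fair coins changes the law of $\mathcal O$ by $o(1)$ in total variation.

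*Step 5: the circuit.* Fix any distribution $\mathcal D$ on instances with $\ell$ vertices. Draw $\lfloor n/(Nd)\rfloor$ instances independently from $\mathcal D$. Take the disjoint union of their models, pad it to $n$ nodes with isolated nodes, and run the algorithm on observations from this model.

For each component, estimate $\mathbb E[\bar s_*\mid\mathcal O]$ by averaging the observed signs and the predicted mean signs over the block for $t_1$. By the assumed guarantee and Jensen's inequality, at some fixed position in the union this estimate has mean squared error at most

$$Cd\cdot d^{-20}\min(1,\omega/p)=o(\theta^2).$$

By (20), its sign answers the instance at that position with probability $1-o(1)$. By Step 4, this remains true when the observed labels in that component are replaced by fair coins.

After the replacement, all other random choices are independent of the instance at that position. These are the other instances, the labeled set, all observed labels and the algorithm's coins. Fix them as advice so that the success probability does not decrease. This gives a circuit of size polynomial in $n$ that is correct with probability at least $0.9$ under $\mathcal D$.

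All estimates are uniform in $\mathcal D$. By the minimax theorem, some distribution over such circuits is correct with probability at least $0.9$ on every instance. There are $2^{O(d^2)}$ instances, so the majority of $O(d^2)$ suitably chosen circuits is correct on all of them. □

PROOF OF THEOREM 1(b). Apply Theorem 3 with $d=2\lceil n^\epsilon\rceil$, where $\epsilon>0$ is small in terms of $\alpha,\beta,\eta$. The resulting circuits have size polynomial in $\ell$, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

Under the stronger hypothesis that the independent set problem requires circuits of size $2^{\ell^{\Omega(1)}}$, we may take $d$ to be a power of $\log n$. Theorems 1(a) and 3 then locate the threshold within a factor $\operatorname{polylog}n$, throughout the range $d^2/n\le\omega\le d^{-40}$.

## 7. RELATED WORK

The question studied here, and the idea of combining high and low propagation predictors, come from Xiang and Neville [19]. McDowell and Aha [14] use label regularization to improve semi-supervised collective classification empirically. For stochastic block models, Mossel and Xu [16] and Yu and Polyanskiy [20] prove optimality results for local inference with side information, and Avrachenkov and Goldsztajn [3] analyze Gibbs sampling from a few labels. These guarantees rely on the randomness of the graph.

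Without labels, inference in general Ising models is tractable under a spectral condition [8], and remains so with a bounded number of suitable outlying eigenvalues [13]. The models in (1) may have order $n\omega$ outliers. Paliy and Sohn [17] prove rapid mixing within a phase under sparse spectral and drift conditions. Hardness without labels was shown by Sly and Sun [18] and, beyond the spectral condition, by Galanis, Kalavasis and Kandiros [9]. Our use of two-phase gadgets follows these reductions. The additional ingredient is to tune the gadgets so close to criticality that the observed labels can be simulated.

The accuracy of the mean-field *free energy* has been studied extensively [4, 7, 12]. Lemma 2 is a result of that kind, and its comparison of joint entropy with single-node conditional entropies follows Austin [2]. Such results do not by themselves find the right stationary point or control its marginals at the scale $\omega/p$. Rule (3) is the sampling estimate used for dense optimization problems [1]. Lemma 1 is a version of Chatterjee's conditional centering argument [5], and Lemma 3 is in the spirit of Glaeser's inequality for nonnegative functions [11]. To our knowledge, neither the guarantee for anchored mean-field inference nor the matching threshold was previously known.

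## 8. CONCLUSIONS AND FUTURE WORK

For correct pairwise models with bounded total potential per node and a fixed number of classes, efficient inference improves polynomially on the rate $\omega/p$ once $p$ is polynomially above $\sqrt\omega$. For $\omega=n^{-\alpha}$ with $0<\alpha<1$, no such guarantee is possible polynomially below $\sqrt\omega$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. A crossover in label availability thus exists for computational reasons alone, even when the model has been learned perfectly.

Three questions remain open. The first is the best polynomial-time rate above the threshold, and in particular whether arbitrary inverse-polynomial accuracy is possible all the way down to $\sqrt\omega$. The second is whether the lower bound holds at large constant degree, where our upper bound already applies. The third is how the threshold changes for larger cliques or actively chosen labels.

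## 9. REFERENCES

[1] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 58, 1999.

[2] T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 47, 2019.

[3] K. Avrachenkov and D. Goldsztajn. Semi-supervised community detection using Glauber dynamics for an Ising model. arXiv:2506.09223, 2025.

[4] A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. *Probab. Theory Relat. Fields*, 168, 2017.

[5] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields*, 138, 2007.

[6] R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.*, 13, 1968.

[7] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 176, 2020.

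[8] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 182, 2022.

[9] A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. In *APPROX/RANDOM*, 2024.

[10] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1, 1976.

[11] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13, 1963.

[12] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*, 2019.

[13] F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

[14] L. McDowell and D. Aha. Semi-supervised collective classification via hybrid label regularization. In *ICML*, 2012.

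[15] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4, 2003.

[16] E. Mossel and J. Xu. Local algorithms for block models with side information. In *ITCS*, 2016.

[17] V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.

[18] A. Sly and N. Sun. The computational hardness of counting in two-spin models on d-regular graphs. In *FOCS*, 2012.

[19] R. Xiang and J. Neville. Understanding propagation error and its effect on collective classification. In *MLG*, 2011.

[20] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
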